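\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Global Convergence of Multilayer Mean Field Networks\\
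with I.i.d.\ Initialization: Cauchy Tails Are the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean field theory of multilayer neural networks has two known shortcomings. Independent and identically distributed (i.i.d.) initializations make the intermediate layers collapse. Global convergence guarantees for fully trained networks assume that training converges, and give no rate. We show that both shortcomings disappear, at every depth, when the i.i.d.\ weights have Cauchy tails. The architecture, the scaling and the algorithm are unchanged.

For fully-connected networks with a tanh-like activation, we prove that gradient flow fits any finite training set at an exponential rate that does not depend on the width, once the width exceeds a polynomial bound. All layers are trained and the features move by an amount of order one. The tail condition is sharp. With four or more layers, among all symmetric laws that keep the pre-activations bounded in probability, training succeeds in a width-independent time if and only if $\liminf_{s\to\infty}s\,\Prob(|w|>s)>0$. If in addition the first layer has tail index below one, then plain one-pass stochastic gradient descent approaches the Bayes risk of every data distribution with bounded inputs, with explicit bounds. The proofs rest on a quantitative form of diversity: the large initial weights carry a universal family of features through all layers, and training cannot erase it.
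\end{abstract}

\tableofcontents

\section{Introduction}

It is not well understood why gradient descent succeeds on a deep network whose features change during training. The \emph{mean field (MF) scaling} is a standard setting for this question. Each layer averages over the previous one, and the learning rates are chosen so that the movement of the weights does not shrink as the width grows. The theory began with two-layer networks \cite{MMN18,CB18}. Nguyen and Pham \cite{NP23} gave a rigorous framework for arbitrary depths, and their work is our starting point.

\subsection{Multilayer MF network: a brief overview}

In a MF network of width $n$, neuron $j$ of an intermediate layer $i$ has the pre-activation
\begin{equation}\label{eq:intro}
H_i(x,j)=\frac1n\sum_{k=1}^n W_i(j,k)\,\varphi\big(H_{i-1}(x,k)\big).
\end{equation}
We recall two findings about these networks.

\paragraph*{Degeneracy.}
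If the weights are i.i.d.\ with light tails, the average in \eqref{eq:intro} forgets the index $j$.

\begin{thm}[{\cite[Section 5]{NP23}}, informal]\label{thm:old1}
Suppose that there are $L\ge4$ layers, the weights are i.i.d.\ and sub-Gaussian, and the initial biases are constant. In the infinite-width limit, the neurons of any one of the layers $2,\dots,L-2$ all compute the same function, at every training time.
\end{thm}

This effect was first observed in \cite{AOY19}. For centered Gaussian weights and $\varphi(0)=0$, the limiting network does not learn at all \cite{HCG21}. These facts led the literature to correlated initializations \cite{NP23,FLYZ21} and to other scalings \cite{YH21}.

\paragraph*{Conditional global convergence.}
The correlated initialization of \cite{NP23} has a full support property, called bidirectional diversity, which is preserved at all finite times.

\begin{thm}[{\cite[Section 7]{NP23}}, informal]\label{thm:old2}
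Start the infinite-width network from a bidirectionally diverse initialization. Assume that the weights converge as $t\to\infty$, and that the velocity of the last layer tends to zero uniformly. Then the loss tends to its global minimum.
\end{thm}

The hypotheses concern the unknown trajectory, and the conclusion comes with no bound on the time or the width. Assumptions of this kind are still made in recent work, both for shallow networks \cite{PPP26} and for deep networks in other feature learning scalings \cite{CYZG25}.

\subsection{I.i.d.\ initialization: the challenge and our contributions}

One would like a theorem which says that a deep MF network, initialized i.i.d.\ and trained in all layers, reaches the global optimum, with no assumption on the trajectory. Theorem \ref{thm:old1} appears to rule this out. It is, however, a law of large numbers, and an average of $n$ Cauchy variables is again a Cauchy variable. With Cauchy weights, the pre-activations \eqref{eq:intro} are of order one and differ from neuron to neuron. At initialization this is well known \cite{Nea96,FFP21,JLLY21}.

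Training such a network raises two difficulties. First, the matrices $W_i/n$ have unbounded operator norms, so the Lipschitz estimates behind MF limits are not available. Second, full support is a qualitative property. To remove the convergence assumption, one needs a lower bound on the \emph{number} of useful neurons at late times, in every layer, while the layers below keep moving. We overcome both difficulties and work directly at finite width.

\begin{itemize}
\item \textbf{(Sections \ref{sec:main} and \ref{sec:light})} We find the exact condition on a symmetric i.i.d.\ law, compatible with the MF scaling, under which a network with four or more layers trains in a width-independent time. The condition is that the tails are as heavy as those of the Cauchy law.

\item \textbf{(Section \ref{sec:diversity})} We show that Cauchy tails create a set of neurons, the \emph{reservoir}, which passes half-space indicators from the first hidden layer to the last. The reservoir survives training. Its size decreases only polylogarithmically with the amount of training that it must withstand.

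\item \textbf{(Section \ref{sec:gf})} For gradient flow on a finite training set, we bound from below the feature Gram matrices of all layers along the trajectory. This gives exponential convergence for the square loss, and global convergence for convex losses and a class of non-convex ones. We also verify that the network is not in a kernel regime.

\item \textbf{(Section \ref{sec:sgd})} For one-pass stochastic gradient descent (SGD) on an arbitrary data distribution with bounded inputs, we prove an explicit risk bound. It yields convergence to the Bayes risk when the first layer has tail index below one.
\end{itemize}

Related work and the limits of our results are discussed in Section \ref{sec:discussion}. Standard tools and one secondary proof are in the appendices.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Vectors indexed by neurons carry normalized norms: for $u,v\in\R^n$,
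\[
\|v\|_p=\Big(\frac1n\sum_j|v(j)|^p\Big)^{1/p},\qquad \langle u,v\rangle_n=\frac1n\sum_j u(j)v(j).
\]
The \emph{density} of a set $S\subseteq[n]$ is $|S|/n$. For a matrix $A$, we obtain $A^{\le u}$ by setting to zero the entries of modulus larger than $u$. The uniform probability measure on $\mathbb S^{d-1}$ is $\omega$. The constant $K\ge1$ is fixed by the assumptions. Unless stated otherwise, $C$ depends only on $K$, the depth $L$ and the exponent $\alpha$ introduced below, and may change between lines.

\section{Setup}\label{sec:setup}

\subsection{Multilayer neural network and learning dynamics}

We use the fully-connected network of \cite[Section 7]{NP23}, with $L\ge3$ layers, hidden widths $n$ and a linear output. The weights are $W_1\in\R^{n\times d}$, the \emph{middle layers} $W_2,\dots,W_{L-1}\in\R^{n\times n}$, and $W_L\in\R^n$. For an input $x\in\R^d$, the forward pass is
\[
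\phi_0=x,\quad H_1=W_1x,\quad H_i=\frac1nW_i\phi_{i-1}\ \ (2\le i\le L-1),\quad \phi_i=\varphi(H_i),\quad \hat y=\langle W_L,\phi_{L-1}\rangle_n .
\]
For a sample $z=(x,y)$ and a loss $\cL$, the backward pass is
\[
\Delta_L=\partial_2\cL(y,\hat y),\quad B_{L-1}=\Delta_LW_L,\quad B_i=\frac1nW_{i+1}^\top\Delta_{i+1}\ \ (i\le L-2),\quad \Delta_i=\varphi'(H_i)\odot B_i ,
\]
where $\odot$ is the entrywise product. We set $\|\Delta_L\|_2=|\Delta_L|$. The update directions are $\Delta_i^w=\Delta_i\phi_{i-1}^\top$ for $i<L$ and $\Delta_L^w=\Delta_L\phi_{L-1}$. When needed we display the time, the sample and the neuron, as in $\Delta_i(t,z,j)$.

Let $Z=(X,Y)\sim\cP$. The risk is $\sL(W)=\E_Z[\cL(Y,\hat y(X))]$. We write $\sL(g)$ for the risk of a function $g$, and $\sL^*$ for the Bayes risk, which is the infimum over all measurable $g$. We study
\begin{align}
\text{gradient flow:}\qquad&\dot W_i(t)=-\E_Z\big[\Delta_i^w(t,Z)\big],\label{eq:gf}\\
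\text{SGD:}\qquad&W_i(k+1)=W_i(k)-\epsilon\,\Delta_i^w(k,z(k)),\label{eq:sgd}
\end{align}
for all $i\in[L]$. The samples $z(k)\sim\cP$ are independent of each other and of $W(0)$.

Let $\|W_i\|^2$ be the sum of the squared entries of $W_i$, divided by $n$ if $i\in\{1,L\}$ and by $n^2$ otherwise. Let $\|W\|^2=\sum_i\|W_i\|^2$. Then \eqref{eq:gf} is the gradient flow of $\sL$ in this norm, so
\begin{equation}\label{eq:energy}
\sL(W(0))-\sL(W(t))=\int_0^t\|\dot W(s)\|^2\,ds .
\end{equation}

\subsection{Preliminaries}

\begin{assumption}[Regularity]\label{as:reg}
The activation $\varphi$ is odd, $\varphi(+\infty)=1$, $\varphi'$ is Lipschitz, and $0<\varphi'(h)\le Ke^{-|h|}$. The loss is non-negative, and $\partial_2\cL$ is locally Lipschitz in the second variable. We have $d\ge2$, $|X|\le K$, and the last coordinate of $X$ equals $1$.
\end{assumption}

\begin{assumption}[I.i.d.\ initialization]\label{as:init}
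The rows of $W_1(0)$ have law $\rho^1$, the entries of the middle layers have law $\rho$, and the entries of $W_L(0)$ have law $\rho^L$. They are all independent, and the laws do not depend on $n$. Write $\bar\rho(s)=\rho(|w|>s)$.
\begin{enumerate}
\item For some $\alpha>0$, all $s\ge1$ and all Borel sets $E\subseteq\mathbb S^{d-1}$,
\[
\rho^1\big(|w|\ge s,\ w/|w|\in E\big)\ge K^{-1}s^{-\alpha}\,\omega(E).
\]
\item The law $\rho$ is symmetric, and $\bar\rho(s)\le K/s$ for all $s>0$.
\item The law $\rho^L$ is supported in $[-1,1]$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Cauchy tails]\label{as:cauchy}
We have $\bar\rho(s)\ge 1/(Ks)$ for all $s\ge1$.
\end{assumption}

\begin{example}
The activations $\tanh$ and $\operatorname{erf}$ are admissible. Assumptions \ref{as:init} and \ref{as:cauchy} hold, with $\alpha=d$, if all entries of $W_1,\dots,W_{L-1}$ are standard Cauchy and those of $W_L$ are uniform on $[-1,1]$. For the first layer one may instead take the multivariate Student law with $\alpha$ degrees of freedom, for any $\alpha>0$. In that case $K$ does not depend on $d$.
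\end{example}

Put $A_i=W_i(0)/n$ for $2\le i\le L-1$. By Assumption \ref{as:init}.2, each entry $a$ of $A_i$ satisfies
\begin{equation}\label{eq:tails}
\Prob(|a|>u)\le\frac K{nu},\qquad \E\big[a^2\,\I(|a|\le u)\big]\le\frac{2Ku}n .
\end{equation}
Truncation at $u$ and Chebyshev's inequality then give, for every fixed $v\in[-1,1]^n$,
\begin{equation}\label{eq:tight}
\Prob\big(|(A_iv)(j)|>u\big)\le 3K/u .
\end{equation}

\begin{rem}
The upper bound in Assumption \ref{as:init}.2 says exactly that $1/n$ is an adequate normalization. It gives \eqref{eq:tight}. If instead $s\bar\rho(s)$ is unbounded, the averages $\frac1n\sum_{k\le n}w_k$ are not bounded in probability, by L\'evy's inequality $\Prob(|\sum_kw_k|>u)\ge\frac12\Prob(\max_k|w_k|>u)$.
\end{rem}

By a \emph{finite training set} we mean that $\cP$ is uniform on $m$ samples $z_a=(x_a,y_a)$ with distinct inputs. We then take $K$ so large that $\cL(y_a,u)\le K$ for $|u|\le1$, which ensures $\sL(W(0))\le K$. The vector field in \eqref{eq:gf} is locally Lipschitz, and \eqref{eq:energy} excludes blow-up, so the flow exists uniquely for all times. We denote by $\lambda$ the least eigenvalue of the matrix
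\[
\Sigma(a,b)=\int\sign\langle\theta,x_a\rangle\,\sign\langle\theta,x_b\rangle\,\omega(d\theta)=1-\frac2\pi\angle(x_a,x_b).
\]
By Lemma \ref{lem:universal}, $0<\lambda\le1$. The square loss is $\cL(y,u)=\frac12(y-u)^2$.

\section{Main Result: The Threshold for I.i.d.\ Initializations}\label{sec:main}

\begin{thm}\label{thm:main}
Let $L\ge4$. Under Assumptions \ref{as:reg} and \ref{as:init}, consider gradient flow with the square loss.
\begin{itemize}
\item Case 1: $\liminf_{s\to\infty}s\bar\rho(s)>0$. For every finite training set and every $\eta>0$, there are $\kappa>0$ and $n^*$ such that for all $n\ge n^*$, with probability at least $1-\eta$,
\[
\sL(W(t))\le e^{-\kappa t}\,\sL(W(0))\qquad\text{for all }t\ge0 .
\]
\item Case 2: $\liminf_{s\to\infty}s\bar\rho(s)=0$. There is a sequence of widths tending to infinity along which, for every finite training set and every $T<\infty$,
\[
\sup_{t\le T}\Big(\|W(t)-W(0)\|+\max_a|\hat y(t,x_a)|\Big)\to0\quad\text{in probability.}
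\]
If $s\bar\rho(s)\to0$, this holds along all widths.
\end{itemize}
\end{thm}

Every symmetric law with a finite mean satisfies $s\bar\rho(s)\to0$. In Case 1, Assumption \ref{as:cauchy} holds after enlarging $K$, and the claim follows from the quantitative Theorem \ref{thm:gf}. Case 2 is proven in Section \ref{sec:light}.

\paragraph*{High-level idea of the proof.}
Fix a large level $M$. With Cauchy tails, a fraction of order $1/M$ of the rows of $A_i$ contain one entry larger than $4M$ which dominates the row. If this entry points to a saturated neuron, then the neuron of that row is saturated too, and it computes the same $\pm1$-valued function up to sign. Chains of such entries carry half-space indicators through the network.

Two things could destroy a chain. Its own weights could move, but their gradients contain the factor $\varphi'\le Ke^{-M}$. The other inputs of its neurons could also move, and they do. Here we treat the moving features as an adversary who may pick any vector in $[-1,1]^n$. The entries of a row that exceed a cutoff $\delta$ typically have total modulus $O(\log(1/\delta))$. The entries below $\delta$ form an operator of size $O(\sqrt\delta)$, so they can disturb only a few neurons at a time. Hence $M$ of order $\log(1/\delta)$ suffices. The chains then have density $1/\mathrm{poly}(M)$, while the density of the damaged ones is exponentially small in $M$.

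This argument needs a bound on the backward signals, which are heavy-tailed. For gradient flow we obtain it from the chains themselves. While they survive, the Gram matrices of the features are bounded below, and \eqref{eq:energy} then controls the backward signals independently of $n$.

\section{Persistence of Diversity}\label{sec:diversity}

Assumptions \ref{as:reg}--\ref{as:cauchy} are in force throughout this section.

\subsection{Construction of the reservoir}\label{sec:construction}

The construction depends on a set $\cX$ of at most $m$ inputs, a number $\beta\in(0,1]$, and a number $\Lambda\ge\Lambda_0$. Here $\Lambda_0$ is sufficiently large in terms of $K$ and $L$. Set
\[
\delta=\Lambda^{-4^{L+1}},\qquad M=8K\log(1/\delta),\qquad R=\frac{2Mm\sqrt d}{\beta},\qquad p_1=\frac1{KR^{\alpha}} .
\]

\paragraph*{Step 1: the first layer.}
Let
\[
\Theta=\{\theta\in\mathbb S^{d-1}:\ |\langle\theta,x\rangle|\ge2M/R\ \text{ for all }x\in\cX\}.
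\]
For $|x|\ge1$ we have $\omega(|\langle\theta,x\rangle|\le u)\le u\sqrt d$. Hence $\omega(\Theta^c)\le\beta$.

Let $w_j$ be the $j$-th row of $W_1(0)$, and $\theta_1(j)=w_j/|w_j|$. By Assumption \ref{as:init}.1, the measure $p_1\omega$ has a density $h\le1$ with respect to $\rho^1(|w|\ge R,\ w/|w|\in\cdot)$. Using extra randomness, mark each neuron $j$ independently with probability $h(\theta_1(j))\,\I(|w_j|\ge R)$. Let $\cR_1$ be the set of marked neurons with $\theta_1(j)\in\Theta$. Then
\begin{equation}\label{eq:rootlaw}
\Prob\big(j\in\cR_1,\ \theta_1(j)\in E\big)=p_1\,\omega(E\cap\Theta).
\end{equation}
For $j\in\cR_1$, define the \emph{pattern} $\sigma_1(x,j)=\sign\langle\theta_1(j),x\rangle$. It satisfies $\sigma_1(x,j)H_1(0,x,j)\ge2M$ for all $x\in\cX$.

\paragraph*{Step 2: the middle layers.}
For $2\le i\le L-1$, call neuron $j$ of layer $i$ a \emph{copy} of neuron $k$ of layer $i-1$, and call $k$ its \emph{parent}, if
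\begin{equation}\label{eq:copy}
|A_i(j,k)|>4M\qquad\text{and}\qquad\sum_{l\ne k}|A_i(j,l)|\,\I\big(|A_i(j,l)|>\delta\big)\le M .
\end{equation}
A neuron has at most one parent. Let $\cR_i$ be the set of copies of neurons in $\cR_{i-1}$. For $j\in\cR_i$ with parent $k$, put
\[
\theta_i(j)=\theta_{i-1}(k),\qquad \sigma_i(x,j)=\sign\big(A_i(j,k)\big)\,\sigma_{i-1}(x,k).
\]
Thus $\sigma_i(x,j)=\pm\sign\langle\theta_i(j),x\rangle$, with a sign that does not depend on $x$. In every layer we set $\sigma_i(x,j)=0$ for $j\notin\cR_i$. We call $(\cR_1,\dots,\cR_{L-1})$ the \emph{reservoir}.

\begin{lem}\label{lem:law}
There is $q\in[1/(8KM),1]$ such that each neuron of a middle layer is a copy with probability $q$, and its parent is then uniform on $[n]$. These choices are independent of each other and of the first layer. With $p_i=p_1q^{i-1}$ and $p=p_{L-1}$, we have
\begin{equation}\label{eq:p}
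\frac1p\le C\Big(\frac{m\sqrt d}{\beta}\Big)^{\alpha}(\log\Lambda)^{L-2+\alpha}.
\end{equation}
\end{lem}

\begin{proof}
The choices depend on different rows, so they are independent. The two events in \eqref{eq:copy} are independent as well. The first has probability at least $1/(4KMn)$, by Assumption \ref{as:cauchy}. For the second, \eqref{eq:tails} shows that some entry of the row exceeds $M$ in modulus with probability at most $K/M$, and that
\[
n\,\E\big[|a|\,\I(\delta<|a|\le M)\big]\le K+K\log(M/\delta).
\]
By Markov's inequality, the second event fails with probability at most $K(2+\log(M/\delta))/M\le1/2$. So \eqref{eq:copy} has probability $q/n$ with $q\ge1/(8KM)$, and $q$ does not depend on $k$. The events for different $k$ are disjoint, so $q\le1$. Finally \eqref{eq:p} follows from $M\le C\log\Lambda$.
\end{proof}

\subsection{The reservoir survives training}

The following notion covers gradient flow and SGD at once.

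\begin{defn}
A \emph{run} on $\cX$ is a trajectory $(W(t))_{0\le t\le\tau}$ together with a finite measure $\mu$ on $[0,\tau)\times(\cX\times\R)$ such that
\[
W_i(t)=W_i(0)-\int_{s<t}\Delta_i^w(s,z)\,\mu(ds,dz),\qquad i\in[L].
\]
Its \emph{cost} is $\max_{2\le i\le L}\int\|\Delta_i(s,z)\|_2\,\mu(ds,dz)$.
\end{defn}

Gradient flow on a finite training set is a run with $\mu=ds\otimes\cP$. A sequence of $N$ SGD steps is a run with $\tau=N$ and $W(t)=W(\lceil t\rceil)$, where $\mu$ puts mass $\epsilon$ on each pair $(k,z(k))$. Note that the cost does not involve $\Delta_1$.

\begin{thm}\label{thm:lock}
For every $n$ and every $\Lambda\ge\Lambda_0$, there is an event $\cE$ with $\Prob(\cE)\ge1-1/\Lambda$, determined by the initial middle layers, on which the following holds. Every run on $\cX$ of cost at most $\Lambda$ satisfies
\[
\big\|\phi_i(t,x)\,\I_{\cR_i}-\sigma_i(x)\big\|_2\le\frac1\Lambda\qquad\text{for all }i\le L-1,\ t\le\tau,\ x\in\cX .
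\]
\end{thm}

The error is $1/\Lambda$, whereas by \eqref{eq:p} the density of the reservoir is only polylogarithmically small in $\Lambda$. The run may depend on the initialization in an arbitrary way.

\subsection{Proof of Theorem \ref{thm:lock}}

\begin{proof}
We proceed in five steps.

\paragraph*{Step 1: the event $\cE$.}
Let $c_i(k)$ be the number of copies of neuron $k$ in layer $i$. Let $\cE$ be the event that for all $2\le i\le L-1$:
\begin{enumerate}
\item[(a)] $\|A_i^{\le\delta}v\|_1\le\delta^{1/4}\|v\|_2$ for all $v\in\R^n$;
\item[(b)] $\|(A_i^{\le1/\delta})^\top v\|_1\le\delta^{-1}\|v\|_2$ for all $v\in\R^n$;
\item[(c)] the columns of $A_i$ with an entry of modulus larger than $1/\delta$ have density at most $\delta^{1/2}$;
\item[(d)] $\|c_i\|_2\le\Lambda$.
\end{enumerate}
By Lemma \ref{lem:norm} and \eqref{eq:tails}, the best constants in (a) and (b) have expectations at most $3\sqrt{2K\delta}$ and $3\sqrt{2K/\delta}$. The density in (c) has expectation at most $K\delta$. Each $c_i(k)$ is binomial with mean $q\le1$, so $\E\|c_i\|_2^2\le2$. Markov's inequality gives
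\[
\Prob(\cE^c)\le L\big(6\sqrt{2K}\,\delta^{1/4}+K\delta^{1/2}+2\Lambda^{-2}\big)\le1/\Lambda .
\]
The rest of the proof is deterministic. We work on $\cE$ and fix a run of cost at most $\Lambda$.

\paragraph*{Step 2: a condition for saturation.}
Say that $j\in\cR_i$ is \emph{locked} at $(t,x)$ if $\sigma_i(x,j)H_i(t,x,j)\ge M$. Let $e_i$ be the largest density, over $t\le\tau$ and $x\in\cX$, of the neurons in $\cR_i$ that are not locked at $(t,x)$. Define the \emph{drift} of a neuron by
\[
D_i(t,j)=\int_{s<t}|\Delta_i(s,z,j)|\,\mu(ds,dz).
\]
Let $F_1(t,x)=\emptyset$. For $i\ge2$, let $F_i(t,x)$ be the set of $j\in\cR_i$ such that the parent of $j$ is not locked at $(t,x)$, or $|(A_i^{\le\delta}\phi_{i-1}(t,x))(j)|>1$. We claim that for $j\in\cR_i$,
\begin{equation}\label{eq:claim}
j\notin F_i(t,x)\ \text{ and }\ D_i(t,j)\le1\quad\Longrightarrow\quad j\text{ is locked at }(t,x).
\end{equation}
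For $i=1$, this holds because $|H_1(t,x,j)-H_1(0,x,j)|\le K^2D_1(t,j)\le M$. For $i\ge2$, write $U_i(t)=(W_i(t)-W_i(0))/n$. Then
\[
H_i(t,x)=(A_i-A_i^{\le\delta})\phi_{i-1}(t,x)+A_i^{\le\delta}\phi_{i-1}(t,x)+U_i(t)\phi_{i-1}(t,x).
\]
Since $|\varphi|\le1$, the $j$-th entry of the last term has modulus at most $D_i(t,j)$. The parent is locked and $\varphi(M)\ge3/4$. So \eqref{eq:copy} gives
\[
\sigma_i(x,j)H_i(t,x,j)\ge 4M\varphi(M)-M-1-1\ge M,
\]
which proves \eqref{eq:claim}.

Let $f_i$ be the largest density of $F_i(t,x)$ over $t$ and $x$. By (d) and the Cauchy--Schwarz inequality, the copies of a set of density $e$ have density at most $\Lambda\sqrt e$. Together with (a), this gives
\begin{equation}\label{eq:f}
f_1=0,\qquad f_i\le\Lambda\sqrt{e_{i-1}}+\delta^{1/4}\quad(i\ge2).
\end{equation}

\paragraph*{Step 3: the backward field.}
For $i\le L-2$, let $J_i$ be the set of $j$ such that column $j$ of $A_{i+1}$ has no entry of modulus larger than $1/\delta$. Let $J_{L-1}=[n]$. For $i\le L-2$ and $v\in\R^n$, we have
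\[
U_{i+1}(t)^\top v=-\int_{s<t}\phi_i(s,x)\,\langle\Delta_{i+1}(s,z),v\rangle_n\,\mu(ds,dz),
\]
and the entries of this vector are bounded by $\Lambda\|v\|_2$. Since $B_i=(A_{i+1}+U_{i+1})^\top\Delta_{i+1}$, property (b) yields
\begin{equation}\label{eq:B}
\|B_i(t,z)\,\I_{J_i}\|_1\le(\delta^{-1}+\Lambda)\,\|\Delta_{i+1}(t,z)\|_2 .
\end{equation}
This also holds for $i=L-1$, because $\|W_L(t)\|_\infty\le1+\Lambda$.

\paragraph*{Step 4: few neurons drift.}
Let $j\in\cR_i\cap J_i$ satisfy $D_i(\tau,j)>1$. The drift is non-decreasing and left-continuous. Hence $\{s:D_i(s,j)\le1\}$ is an interval $[0,s_0]$, and the integral of $|\Delta_i(s,z,j)|$ over it is $D_i(s_0+,j)\ge1$. On this interval, \eqref{eq:claim} shows that either $j\in F_i(s,x)$ or $\varphi'(H_i(s,x,j))\le Ke^{-M}$. Therefore
\[
1\le\int\Big(|\Delta_i(s,z,j)|\,\I\big(j\in F_i(s,x)\big)+Ke^{-M}|B_i(s,z,j)|\Big)\,\mu(ds,dz).
\]
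Sum over all such $j$ and divide by $n$. The first term vanishes for $i=1$. For $i\ge2$ it contributes at most $\Lambda\sqrt{f_i}$, by the Cauchy--Schwarz inequality. By \eqref{eq:B} and $e^{-M}\le\delta^8$, the second term contributes at most $Ke^{-M}(\delta^{-1}+\Lambda)\Lambda\le\delta$.

By \eqref{eq:claim}, a neuron of $\cR_i$ that is not locked at $(t,x)$ lies in $F_i(t,x)$, or lies outside $J_i$, or is one of the neurons just counted. Using (c) and $f_i\le1$, we obtain
\begin{equation}\label{eq:e}
e_i\le f_i+\delta^{1/2}+\Lambda\sqrt{f_i}+\delta\le2\Lambda\sqrt{f_i}+2\delta^{1/2}.
\end{equation}

\paragraph*{Step 5: induction over the layers.}
We show that $e_i\le\Lambda^3\delta^{4^{-i}}$. For $i=1$ this follows from \eqref{eq:e}. If it holds for $i-1$, then \eqref{eq:f} gives $f_i\le2\Lambda^{5/2}\delta^{2\cdot4^{-i}}$. Then \eqref{eq:e} gives $e_i\le5\Lambda^{9/4}\delta^{4^{-i}}\le\Lambda^3\delta^{4^{-i}}$.

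By the choice of $\delta$, it follows that $e_i\le\Lambda^{-13}$ for all $i\le L-1$. A locked neuron satisfies $|\phi_i-\sigma_i|\le1-\varphi(M)\le Ke^{-M}$. So the norm in the theorem is at most $2\sqrt{e_i}+Ke^{-M}\le1/\Lambda$.
\end{proof}

\section{Convergence to Global Optimum: Gradient Flow on a Finite Training Set}\label{sec:gf}

\subsection{Quantitative diversity and global convergence}

For $i\le L-1$, let $G_i(t)$ be the $m\times m$ matrix with entries $\langle\phi_i(t,x_a),\phi_i(t,x_b)\rangle_n$. A layer that collapses as in Theorem \ref{thm:old1} has a Gram matrix of rank at most one.

\begin{thm}\label{thm:gf}
Under Assumptions \ref{as:reg}--\ref{as:cauchy}, consider gradient flow on a finite training set. There is $C=C(K,L,\alpha)$ such that the following holds. For $T\ge1$ and $\eta\in(0,1/2]$, set
\[
\Xi_T=\log\frac{mdT}{\lambda\eta},\qquad \lambda_T=\frac{\lambda}{C}\Big(\frac{\lambda}{m^2\sqrt d}\Big)^{\alpha}\,\Xi_T^{-(L-2+\alpha)} .
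\]
\begin{enumerate}
\item (Any loss.) If $n\ge Cm\Xi_T/\lambda_T$, then with probability at least $1-\eta$,
\[
G_i(t)\succeq\lambda_TI\qquad\text{for all }i\le L-1\text{ and }t\le T .
\]
\item (Square loss.) If $n\ge Cm\Xi_1/\lambda_1$, then with probability at least $1-\eta$, for all $t\ge0$ and $i\le L-1$,
\[
G_i(t)\succeq\lambda_1I\qquad\text{and}\qquad\sL(W(t))\le e^{-2\lambda_1t/m}\,\sL(W(0)),
\]
and $W(t)$ converges to a global minimizer.
\end{enumerate}
\end{thm}

Up to logarithms, the required width is $m^{1+2\alpha}d^{\alpha/2}/\lambda^{1+\alpha}$. For small $\alpha$ this is close to $m/\lambda$. The depth affects only the constant and the power of the logarithm.

Call a loss \emph{admissible} if, for each label $y$, every sequence $u_k$ with $\cL(y,u_k)$ bounded and $\partial_2\cL(y,u_k)\to0$ satisfies $\cL(y,u_k)\to\inf_u\cL(y,u)$. All non-negative convex losses are admissible. So are the losses, convex or not, that tend to infinity as $|u|\to\infty$ and vanish at their stationary points.

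\begin{cor}\label{cor:general}
Under Assumptions \ref{as:reg}--\ref{as:cauchy}, for every admissible loss, every finite training set and every $\xi>0$,
\[
\lim_{T\to\infty}\ \limsup_{n\to\infty}\ \Prob\big(\sL(W(T))>\sL^*+\xi\big)=0 .
\]
\end{cor}

\paragraph*{The network is not in a kernel regime.}
The reservoir is a small part of the network. The next result shows that the features as a whole move by an amount of order one, and that the backward signal does not vanish in any layer. Its proof is in Appendix \ref{app:feature}.

\begin{prop}\label{prop:feature}
Under Assumptions \ref{as:reg}--\ref{as:cauchy}, consider gradient flow with the square loss on a finite training set. Suppose that some label is non-zero and that $\rho^L$ is not a point mass. For all $T,\eta>0$ there is $c>0$, independent of $n$, such that for all large $n$:
\begin{enumerate}
\item with probability at least $1-\eta$,
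\[
\sup_{t\le T}\max_a\|\phi_{L-1}(t,x_a)-\phi_{L-1}(0,x_a)\|_2\ge c\,;
\]
\item $\Prob\big(|\Delta_i(0,z_a,j)|\ge c\,|\Delta_L(0,z_a)|\big)\ge c$ for all $i\le L-1$, $a\in[m]$ and $j\in[n]$.
\end{enumerate}
\end{prop}

\subsection{Proofs of Theorem \ref{thm:gf} and Corollary \ref{cor:general}}

\begin{proof}[Proof of Theorem \ref{thm:gf}]
For the second claim, take $T=1$ in what follows. Build the reservoir with $\cX=\{x_1,\dots,x_m\}$, $\beta=\lambda/(2m)$ and $\Lambda=\exp(C_1\Xi_T)$. Put $\lambda_*=2^{-L-2}\lambda p$. By \eqref{eq:p},
\[
m/\lambda_*\le C\,e^{(1+2\alpha)\Xi_T}(C_1\Xi_T)^{L-2+\alpha}.
\]
Since $\Xi_T\ge1$, we can fix $C_1=C_1(K,L,\alpha)$ so that
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max(\Lambda_0,\,2/\eta),\qquad\Lambda>2\sqrt{KT}\,m/\lambda_* .
\end{equation}
Then \eqref{eq:p} also gives $\lambda_*\ge\lambda_T$, if the constant in the theorem is large enough.

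\paragraph*{Step 1: the patterns are well conditioned.}
Let $S_i(a,b)=\langle\sigma_i(x_a),\sigma_i(x_b)\rangle_n$. Given the lower layers, $nS_i$ is a sum of $n$ independent positive semidefinite matrices of norm at most $m$. By \eqref{eq:rootlaw} and Lemma \ref{lem:law},
\[
\E S_1\succeq p_1(\lambda-m\beta)I=\tfrac12p_1\lambda I,\qquad\E[S_i\mid\text{lower layers}]=qS_{i-1}.
\]
We apply Theorem \ref{thm:chernoff} to one layer after another. If $S_{i-1}\succeq2^{-i}p_{i-1}\lambda I$, then the conditional mean of $S_i$ is at least $2^{-i}p_i\lambda I\succeq8\lambda_*I$. So with probability at least $1-Lme^{-n\lambda_*/m}\ge1-\eta/2$,
\begin{equation}\label{eq:S}
S_i\succeq2^{-i-1}p_i\lambda I\succeq4\lambda_*I\qquad\text{for all }i\le L-1 .
\end{equation}
We work on the intersection of this event with $\cE$, which has probability at least $1-\eta$.

\paragraph*{Step 2: a bounded cost gives diversity.}
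The cost of the flow on $[0,t]$ is continuous and non-decreasing in $t$. Let $\tau\in(0,\infty]$ be the first time at which it equals $\Lambda$. Let $t\le\tau$ be finite and let $v\in\R^m$ be a unit vector. By Theorem \ref{thm:lock}, \eqref{eq:S} and \eqref{eq:Lambda},
\[
\Big\|\sum_av_a\phi_i(t,x_a)\Big\|_2\ge\Big\|\sum_av_a\phi_i(t,x_a)\I_{\cR_i}\Big\|_2\ge2\sqrt{\lambda_*}-\frac{\sqrt m}\Lambda\ge\sqrt{\lambda_*}.
\]
Thus $G_i(t)\succeq\lambda_*I$ for all $i\le L-1$ up to time $\tau$.

\paragraph*{Step 3: diversity gives a bounded cost.}
Let $2\le i\le L-1$ and $v_j=(\Delta_i(t,z_a,j))_{a\in[m]}$. Row $j$ of $\dot W_i$ is $-\frac1m\sum_av_j(a)\phi_{i-1}(t,x_a)$. Hence, up to time $\tau$,
\begin{equation}\label{eq:coercive}
\|\dot W_i(t)\|^2=\frac1{nm^2}\sum_jv_j^\top G_{i-1}(t)v_j\ge\frac{\lambda_*}m\,\E_Z\|\Delta_i(t,Z)\|_2^2 .
\end{equation}
The same lower bound holds for $i=L$. So the cost on $[0,t]$ is at most $\sqrt{m/\lambda_*}\int_0^t\|\dot W\|\,ds$. By \eqref{eq:energy}, the integral is at most $\sqrt{Kt}$. If $\tau\le T$, this would give $\Lambda\le\sqrt{KTm/\lambda_*}$, which contradicts \eqref{eq:Lambda}. This proves the first claim.

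\paragraph*{Step 4: the square loss.}
Now $\E_Z\Delta_L^2=2\sL$. Up to time $\tau$, the case $i=L$ of \eqref{eq:coercive} gives
\[
-\dot\sL=\|\dot W\|^2\ge(2\lambda_*/m)\,\sL .
\]
If $\sL$ reaches zero, the flow stops. Until then,
\[
\|\dot W\|=\frac{-\dot\sL}{\|\dot W\|}\le-\sqrt{\frac{2m}{\lambda_*}}\;\frac d{dt}\sqrt{\sL}.
\]
So the path has length at most $\sqrt{2Km/\lambda_*}$, and its cost is at most $\sqrt{2K}\,m/\lambda_*<\Lambda$. Therefore $\tau=\infty$. The differential inequality gives the exponential decay, and the finite length gives the convergence of $W(t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
Fix $\eta$, and work on the event of the first claim of Theorem \ref{thm:gf}. There $\|\dot W_L\|^2\ge(\lambda_T/m)\E_Z\Delta_L^2$ on $[0,T]$. By \eqref{eq:energy}, there is a time $t\le T$ with $\E_Z\Delta_L^2\le Km/(T\lambda_T)$. This bound tends to zero as $T\to\infty$, because $\lambda_T$ decays only polylogarithmically. At that time each sample has loss at most $mK$. By admissibility, $\sL(W(T))\le\sL(W(t))\le\sL^*+\xi$ once $T$ exceeds a threshold that does not depend on $n$. Since $\eta$ is arbitrary, the claim follows.
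\end{proof}

\section{Convergence to Global Optimum: SGD on General Data Distributions}\label{sec:sgd}

\subsection{Risk bound and convergence to the Bayes risk}

We now allow any $\cP$ that satisfies Assumption \ref{as:reg}. The inputs need not have a density and the labels may be noisy. For $\gamma\in L^2(\omega)$, with norm $\|\gamma\|$, let
\[
g_\gamma(x)=\int\gamma(\theta)\sign\langle\theta,x\rangle\,\omega(d\theta).
\]
These functions are dense in $L^2(\cP_X)$, by Lemma \ref{lem:universal}.

\begin{thm}\label{thm:sgd}
Under Assumptions \ref{as:reg}--\ref{as:cauchy}, suppose that $\cL$ is convex in the second variable, $|\partial_2\cL|\le K$, and $\E\cL(Y,0)<\infty$. Run $N$ steps of SGD with a step size $\epsilon\in(0,1]$. Let $m=\min(N,|\operatorname{supp}\cP_X|)$ and
\[
\chi=\Big(\frac{m\sqrt d}{\epsilon^2}\Big)^\alpha\Big(\log\frac{ndN}\epsilon\Big)^{L-2+\alpha}.
\]
Then for every width $n$ and every $\gamma\in L^2(\omega)$,
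\[
\frac1N\sum_{k=0}^{N-1}\E\,\sL(W(k))\le\sL(g_\gamma)+C\big(1+\|\gamma\|^2\big)\Big(\epsilon+\frac\chi{\epsilon N}+\sqrt{\frac\chi n}\Big).
\]
\end{thm}

\begin{cor}\label{cor:bayes}
In the setting of Theorem \ref{thm:sgd}, let $\alpha<1$ and $r=\frac{1-\alpha}{2(1+\alpha)}$. If $\epsilon=N^{-r}$ and $n\ge N$, then
\[
\frac1N\sum_{k=0}^{N-1}\E\,\sL(W(k))\le\sL(g_\gamma)+C\big(1+\|\gamma\|^2\big)\,\frac{d^{\alpha/2}\log^{L-1}(nd)}{N^{r}} .
\]
In particular, the left-hand side tends to $\sL^*$ as $N\to\infty$, for any widths with $n\ge N$ and $\log n=N^{o(1)}$.
\end{cor}

The exponent $r$ does not depend on the depth or the dimension, and it approaches $1/2$ as $\alpha\to0$. The step size does not depend on the width.

\subsection{Proofs of Theorem \ref{thm:sgd} and Corollary \ref{cor:bayes}}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Let $\cX$ be the set of inputs of $z(0),\dots,z(N-1)$. It has at most $m$ elements and is independent of $W(0)$. Given the samples, build the reservoir with $\beta=\epsilon^2$ and $\Lambda=(ndN/\epsilon)^{C_1}$, where $C_1=C_1(K,L)\ge1$ is large. Then $1/p\le C\chi$, by \eqref{eq:p}.

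\paragraph*{Step 1: a crude bound on the cost.}
Let $\cE'$ be the event that $\cE$ occurs and all initial middle weights have modulus at most $n^2/\epsilon$. A union bound gives $\Prob(\cE'^c)\le1/\Lambda+KL\epsilon\le C\epsilon$.

Work on $\cE'$, and let $Q=2KNn^2/\epsilon$. Suppose that $b\ge1$ bounds the entries of $\Delta_{i+1}$ at all steps. Then the entries of $W_{i+1}(k)$ are bounded by $n^2/\epsilon+Nb$. So the entries of $\Delta_i$ are bounded by $K(n^2/\epsilon+Nb)b\le Qb^2$. Starting from $|\Delta_L|\le Q$, we find that the cost is at most $Q^{2^L}$. This is at most $\Lambda$ for large $C_1$, so Theorem \ref{thm:lock} applies on $\cE'$.

\paragraph*{Step 2: the reservoir samples the sphere.}
For a function $\psi$ on $\mathbb S^{d-1}$, let
\[
\nu_i(\psi)=\frac1{np_i}\sum_{j\in\cR_i}\psi(\theta_i(j)).
\]
In this step, expectations are conditional on the samples. By \eqref{eq:rootlaw}, $\nu_1(\psi)$ has mean $\int_\Theta\psi\,d\omega$ and variance at most $\|\psi\|^2/(np_1)$. By Lemma \ref{lem:law}, given the lower layers, $\nu_i(\psi)$ has mean $\nu_{i-1}(\psi)$ and variance at most $\nu_{i-1}(\psi^2)/(np_i)$. Hence
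\begin{equation}\label{eq:nu}
\E\,\nu_{L-1}(\psi)=\int_\Theta\psi\,d\omega,\qquad\operatorname{Var}\nu_{L-1}(\psi)\le\frac{L\|\psi\|^2}{np}.
\end{equation}

\paragraph*{Step 3: one output vector works at all times.}
For $j\in\cR_{L-1}$, write $\sigma_{L-1}(x,j)=\varsigma_j\sign\langle\theta_{L-1}(j),x\rangle$ with $\varsigma_j=\pm1$, and set $v(j)=\varsigma_j\gamma(\theta_{L-1}(j))/p$. Set $v(j)=0$ for all other $j$. Then
\[
\langle v,\sigma_{L-1}(x)\rangle_n=\nu_{L-1}\big(\gamma\sign\langle\cdot,x\rangle\big),\qquad\E\|v\|_2^2=\frac{\E\,\nu_{L-1}(\gamma^2)}p\le\frac{\|\gamma\|^2}p .
\]
Let $v^*=v\,\I_{\cE'}$ and $y_k^*=\langle v^*,\phi_{L-1}(k,x(k))\rangle_n$. Outside $\cE'$ we use $|g_\gamma|\le\|\gamma\|$. On $\cE'$ we use Theorem \ref{thm:lock} to replace $\phi_{L-1}$ by $\sigma_{L-1}$. With \eqref{eq:nu} and $\omega(\Theta^c)\le\epsilon^2$, this gives, for each $k<N$,
\begin{equation}\label{eq:comp}
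\E\big|y_k^*-g_\gamma(x(k))\big|\le\|\gamma\|\Big(\Prob(\cE'^c)+\frac1{\Lambda\sqrt p}+\sqrt{\frac L{np}}+\epsilon\Big)\le C\|\gamma\|\Big(\epsilon+\sqrt{\frac\chi n}\Big).
\end{equation}

\paragraph*{Step 4: concluding.}
We use the regret bound for online gradient descent \cite{Zin03}. It is deterministic and allows the features to change arbitrarily between steps. Write $\hat y_k=\hat y(k,x(k))$. The update of the last layer gives
\[
\|W_L(k+1)-v^*\|_2^2\le\|W_L(k)-v^*\|_2^2-2\epsilon\,\partial_2\cL(y(k),\hat y_k)\,(\hat y_k-y_k^*)+\epsilon^2K^2 .
\]
We sum over $k$ and use convexity to get
\[
\frac1N\sum_{k<N}\cL(y(k),\hat y_k)\le\frac1N\sum_{k<N}\cL(y(k),y_k^*)+\frac{1+\|v^*\|_2^2}{\epsilon N}+\frac{\epsilon K^2}2 .
\]
Since $z(k)$ is independent of $W(k)$, we have $\E\cL(y(k),\hat y_k)=\E\sL(W(k))$. Since $\cL$ is $K$-Lipschitz,
\[
\E\cL(y(k),y_k^*)\le\sL(g_\gamma)+K\,\E|y_k^*-g_\gamma(x(k))|.
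\]
The theorem follows from \eqref{eq:comp} and $\E\|v^*\|_2^2\le C\chi\|\gamma\|^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bayes}]
We have $m\le N$ and $(1+2r)\alpha=1-2r$. So $\chi\le Cd^{\alpha/2}N^{1-2r}\log^{L-1}(nd)$, which gives the bound.

It remains to check that $\inf_\gamma\sL(g_\gamma)=\sL^*$. If $g$ has finite risk, then $\sL(g\,\I(|g|\le u))\to\sL(g)$ as $u\to\infty$, by dominated convergence. A bounded function is an $L^2(\cP_X)$-limit of functions $g_\gamma$, and $\sL$ is Lipschitz on $L^2(\cP_X)$.
\end{proof}

\begin{rem}
The factor $\log n$ comes from Step 1. The proof of Theorem \ref{thm:lock} uses the formula for $\Delta_i$ only through the entrywise inequality $|\Delta_i|\le\varphi'(H_i)|B_i|$. It therefore also applies if each entry of $\Delta_i$ is clipped to $[-K,K]$ during the backward pass. The cost is then at most $KN$. Taking $\Lambda=(dN/\epsilon)^{C_1}$, with $C_1$ so large that $1/(\Lambda\sqrt p)\le\epsilon$, gives Theorem \ref{thm:sgd} with $n$ removed from the logarithm.
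\end{rem}

\section{Degeneracy under Lighter Tails}\label{sec:light}

\begin{proof}[Proof of Case 2 of Theorem \ref{thm:main}]
We show that the initial middle layers are negligible, and then that the flow cannot leave its starting point.

\paragraph*{Step 1.}
We find widths $n$ and cutoffs $u_n$ such that an entry $a$ of $A_i$ satisfies
\begin{equation}\label{eq:light}
n\,\Prob(|a|>u_n)\to0,\qquad n\,\E\big[a^2\,\I(|a|\le u_n)\big]\to0 .
\end{equation}
Choose $s_k\ge1$ with $s_k\bar\rho(s_k)\le k^{-2}$, and take $n=\lceil ks_k\rceil$ and $u_n=s_k/n$. The first quantity is at most $2/k$. By \eqref{eq:tails}, the second is at most $2K/k$. If $s\bar\rho(s)\to0$, take all widths and $u_n=1$. The two quantities are then bounded by $n\bar\rho(n)$ and $\frac2n\int_0^ns\bar\rho(s)\,ds$, which tend to zero.

Define
\[
\xi_n=\max_{2\le i\le L-1}\ \sup_{v\in[-1,1]^n}\big\|\min(1,|A_iv|)\big\|_2 .
\]
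The square of the norm here is at most $\|A_i^{\le u_n}v\|_1$ plus the density of the rows with an entry of modulus larger than $u_n$. By \eqref{eq:light} and Lemma \ref{lem:norm}, $\xi_n\to0$ in probability.

\paragraph*{Step 2.}
In this step $C$ may also depend on $T$. Let $V(t)=\|W(t)-W(0)\|$. By \eqref{eq:energy}, $V(t)\le\sqrt{KT}$ for $t\le T$. From $|\varphi(u+u')|\le K\min(1,|u|)+K|u'|$, we get
\[
\|\phi_i(t,x)\|_2\le K\xi_n+KV(t)\,\|\phi_{i-1}(t,x)\|_2,\qquad2\le i\le L-1 .
\]
There are at least two middle layers, so
\begin{equation}\label{eq:small}
|\hat y(t,x)|\le\big(1+V(t)\big)\|\phi_{L-1}(t,x)\|_2\le C\big(\xi_n+V(t)^2\big).
\end{equation}
Consequently $\sL(W(0))-\sL(W(t))\le C_2(\xi_n+V(t)^2)$, with $C_2$ independent of $n$. Let $h=1/(4C_2)$. For $t_0\le t\le\min(t_0+h,T)$, the identity \eqref{eq:energy} gives
\[
V(t)\le V(t_0)+\sqrt{hC_2\big(\xi_n+V(t)^2\big)}\le V(t_0)+\tfrac12\sqrt{\xi_n}+\tfrac12V(t).
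\]
Thus $V(t)\le2V(t_0)+\sqrt{\xi_n}$. Iterating from $V(0)=0$ yields $\sup_{t\le T}V(t)\le2^{\lceil T/h\rceil}\sqrt{\xi_n}$. With \eqref{eq:small}, this completes the proof.
\end{proof}

\section{Further discussions}\label{sec:discussion}

\subsection{Degeneracy with i.i.d.\ initializations}

The collapse of deep MF networks is proven in \cite{AOY19,NP23} under light tails. Hajjar, Chizat and Giraud \cite{HCG21} show that with centered Gaussian weights and four or more layers, a fixed number of SGD steps leaves the output at zero in the infinite-width limit. Case 2 of Theorem \ref{thm:main} is a gradient flow version of their result that reaches the exact threshold. Earlier remedies use correlated weights \cite{NP23,FLYZ21}, a first learning rate that grows with the width \cite{HCG21}, or a larger initial variance \cite{YH21}. Case 1 shows that a fixed i.i.d.\ law is enough.

\subsection{Global convergence}

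The guarantees of \cite{CB18,PN21a,NP23,FLYZ21,PPP26} assume that the trajectory converges. So does the guarantee of \cite{CYZG25} for the maximal update scaling, which proves linear independence of the features at finite times without a lower bound. The lack of rates for multilayer MF networks is pointed out in \cite{PN21b}. The idea that global convergence should follow from a diversity property that training preserves is due to \cite{CB18}, and to \cite{NP23} for deep networks. Theorem \ref{thm:lock} makes this idea quantitative by a different mechanism.

Unconditional results are available in other settings. In the kernel regime \cite{DLL19,ALS19} the features hardly move. Chen, Vanden-Eijnden and Bruna \cite{CVB22,CVB26} prove linear rates with feature learning, for shallow networks with at most $d$ samples and for deeper networks whose lower layers are not trained. Caron et al.\ \cite{CAJ23} obtain both global convergence and feature learning in shallow networks by scaling the neurons unequally, so that some of them stay nearly fixed. Our reservoir plays a similar role. Tsipory et al.\ \cite{TGH26} use Langevin noise to keep the tangent kernel of a deep network well conditioned, and reach a positive loss floor.

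To our knowledge, Theorems \ref{thm:gf} and \ref{thm:sgd} are the first unconditional guarantees for fully-connected MF networks of arbitrary depth with i.i.d.\ weights, all layers trained, and no added noise or regularization. Comparing the last layer with a fixed vector through a regret bound is standard \cite{Zin03,CCG04}. Daniely \cite{Dan17} uses this argument for deep networks in a regime where the hidden layers barely move.

\subsection{Heavy-tailed weights}

Stable weights were proposed by Neal \cite{Nea96}, and deep networks with such weights are studied at initialization in \cite{FFP21,JLLY21}. Favaro, Fortini and Peluchetti \cite{FFP22} prove convergence of training for shallow stable ReLU networks through a random tangent kernel, and leave deep networks open. Viewing a heavy-tailed matrix as a sparse graph of large entries plus a small remainder is familiar from random matrix theory \cite{BCC11}. Our argument uses a property of the Cauchy index: lowering the cutoff to $\delta$ increases the row sums only by $O(\log(1/\delta))$.

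\subsection{Limits of the results}

We need an odd activation that saturates exponentially fast, and a polynomial tail in the first layer. We do not claim that the latter is necessary. The SGD bound concerns the risk averaged over the iterates, and convergence to the Bayes risk for general distributions requires $\alpha<1$. The rates are expressed through the kernel of random half-spaces. They show that the movement of the other features cannot prevent convergence, but they do not measure how much this movement helps. Finally, our statements hold at finite width, and we do not identify a limiting dynamics.

\appendix

\section{Useful tools}

\begin{thm}[{Matrix Chernoff bound \cite[Theorem 1.1]{Tro12}}]\label{thm:chernoff}
Let $X_1,\dots,X_n$ be independent positive semidefinite $m\times m$ matrices of norm at most $b$. Suppose that $\sum_j\E X_j\succeq uI$. Then $\sum_jX_j\succeq(u/2)I$ with probability at least $1-me^{-u/(8b)}$.
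\end{thm}

\begin{lem}\label{lem:norm}
Let $A$ be an $n\times n$ matrix with i.i.d.\ symmetric entries of variance $b^2$. Then
\[
\E\sup_{\|v\|_2\le1}\|Av\|_1\le3b\sqrt n .
\]
\end{lem}

\begin{proof}
Let $a_j$ be the rows of $A$, and let $\varepsilon_j$ be independent uniform signs. The constraint on $v$ is $|v|\le\sqrt n$, so $\E|\langle a_j,v\rangle|\le b\sqrt n$. We use symmetrization and then the contraction inequality, which removes a $1$-Lipschitz function from a Rademacher average \cite[Lemmas 26.2 and 26.9]{SB14}. This gives
\[
\E\sup_v\frac1n\sum_j\big(|\langle a_j,v\rangle|-\E|\langle a_j,v\rangle|\big)\le\frac2n\,\E\sup_v\sum_j\varepsilon_j\langle a_j,v\rangle=\frac2{\sqrt n}\,\E\Big|\sum_j\varepsilon_ja_j\Big|\le2b\sqrt n .\qedhere
\]
\end{proof}

The next lemma is the classical universal approximation property of half-spaces \cite{Cyb89}.

\begin{lem}\label{lem:universal}
Under Assumption \ref{as:reg}, let $u\in L^2(\cP_X)$ satisfy $\E[u(X)\sign\langle\theta,X\rangle]=0$ for $\omega$-almost every $\theta$. Then $u=0$. Consequently the functions $g_\gamma$ are dense in $L^2(\cP_X)$, and $\lambda>0$ for every finite training set.
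\end{lem}

\begin{proof}
Write $X=(X',1)$. By homogeneity, for almost every $v\in\R^{d-1}$, the function $b\mapsto\E[u(X)\sign(\langle v,X'\rangle-b)]$ vanishes almost everywhere. Its distributional derivative is $-2$ times the image of the signed measure $u\,\cP_X$ under $x\mapsto\langle v,x'\rangle$. So this image is zero, and $\E[u(X)e^{\mathrm i\langle v,X'\rangle}]=0$. By continuity this holds for all $v$, and hence $u=0$.

By Fubini's theorem, a function orthogonal to all $g_\gamma$ satisfies the hypothesis. So does a null vector of $\Sigma$.
\end{proof}

\section{Remaining proofs for Section \ref{sec:gf}}\label{app:feature}

\begin{proof}[Proof of Proposition \ref{prop:feature}]
In this proof, constants may depend on everything except $n$.

\paragraph*{The first claim.}
Let $\zeta$ be the supremum in the statement. It is non-decreasing in $T$, so we may take $T\le1$ as small as we like. Say $y_1\ne0$. Since the loss decreases, $|\Delta_L|\le C$ and $\|W_L(t)-W_L(0)\|_\infty\le Ct$.

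For $v\in\R^n$, let $\sL_0(v)$ be the risk of $x\mapsto\langle v,\phi_{L-1}(0,x)\rangle_n$. Take gradients with respect to $\langle\cdot,\cdot\rangle_n$. For $t\le T$,
\[
|\sL(W(t))-\sL_0(W_L(t))|\le C\zeta,\qquad\|\nabla\sL_0(W_L(t))+\dot W_L(t)\|_2\le C\zeta .
\]
The chain rule for $\sL_0$ then gives $\sL(W(0))-\sL(W(T))\le\int_0^T\|\dot W_L\|^2dt+C\zeta$. Comparing with \eqref{eq:energy}, we get
\begin{equation}\label{eq:hidden}
\int_0^T\|\dot W_{L-1}(t)\|^2\,dt\le C\zeta .
\end{equation}

Given the lower layers, the pairs $(W_L(0,j),H_{L-1}(0,x_1,j))$ are i.i.d.\ with independent components. The second component is symmetric and satisfies \eqref{eq:tight}. So for some $c_0>0$, two things hold with probability tending to one. First, $|\hat y(0,x_1)|\le|y_1|/4$. Second, the neurons with $|W_L(0,j)|\ge c_0$ and $|H_{L-1}(0,x_1,j)|\le6K$ have density at least $c_0$.

Suppose that $T$ and $\zeta$ are below a small constant. Then for $t\le T$ we have $|\Delta_L(t,z_1)|\ge|y_1|/2$, and the neurons just described have $|W_L(t,j)|\ge c_0/2$. Those among them with $|H_{L-1}(t,x_1,j)|>7K$ have density at most
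\[
\frac{\zeta^2}{(\varphi(7K)-\varphi(6K))^2}\le\frac{c_0}2 .
\]
Hence $\|\Delta_{L-1}(t,z_1)\|_2\ge c$ for all $t\le T$. By Theorem \ref{thm:gf}, with probability at least $1-\eta/2$ we have $G_{L-2}(t)\succeq cI$ on $[0,T]$. The computation in \eqref{eq:coercive} then gives $\|\dot W_{L-1}(t)\|\ge c$. By \eqref{eq:hidden}, $\zeta$ is bounded below by a positive constant.

\paragraph*{The second claim.}
All quantities are at time $0$ and at the sample $z_a$. Expanding the backward pass gives $\Delta_i(j)=\Delta_L\sum_kW_L(k)\Gamma(k)$. Here $\Gamma(k)$ is the sum, over paths $\mathbf j=(j_i,\dots,j_{L-1})$ with $j_i=j$ and $j_{L-1}=k$, of the terms
\[
\prod_{l=i}^{L-1}\varphi'\big(H_l(j_l)\big)\prod_{l=i+1}^{L-1}A_l(j_l,j_{l-1}).
\]
The vector $W_L$ is independent of $\Gamma$, and $\rho^L$ is not a point mass. By conditioning on all entries of $W_L$ but one, it suffices to show that $\max_k|\Gamma(k)|\ge c$ with probability at least $c$.

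Call an entry of $A_l$ \emph{strong} if its modulus lies in $(1,2K^2]$. By the two tail bounds, this has probability between $1/(2Kn)$ and $K/n$. We build a path upwards from $j_i=j$. With probability at least $1/2$, $|H_i(j)|\le C$. Suppose that $j_{l-1}$ has been chosen from the layers up to $l-1$. By \eqref{eq:tight}, each neuron $j'$ of layer $l$ independently has probability at least $1/(4Kn)$ that $A_l(j',j_{l-1})$ is strong and $|H_l(j')|\le2K^2+6K$. So such a neuron exists with probability at least $c$, and we take it as $j_l$. Altogether, with probability at least $c$, there is a path of strong entries whose term has modulus at least $c$.

It remains to exclude cancellation. Let $b=1-1/L$, so that every entry satisfies $\E|A_l(\cdot,\cdot)|^b\le Cn^{-b}$. A path $\mathbf j'\ne\mathbf j$ with the same endpoints has $v$ vertices outside $\mathbf j$, for some $1\le v\le L-3$. It then has at least $v+1$ edges outside $\mathbf j$. The expected number of strong paths from $j$ is at most $K^L$. Hence
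\[
\E\sum_{\mathbf j\text{ strong}}\ \sum_{\mathbf j'\ne\mathbf j}\ \prod_l|A_l(j'_l,j'_{l-1})|^b\le C\sum_{v=1}^{L-3}n^{v-b(v+1)}\to0 ,
\]
where the inner sum is over paths with the same endpoints as $\mathbf j$. Since $u\mapsto u^b$ is subadditive, the other paths contribute $o(1)$ to $\Gamma(j_{L-1})$ in probability. This proves the claim.
\end{proof}

\end{document}
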